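# Dynamic Pricing for Real Estate When Buyers Anticipate Default

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the pricing of real estate (RE) sold before completion, with a limited stock, a fixed horizon, and intermediate sales and revenue goals. Earlier work treats the discount for construction risk as a given function of time. We let it depend on the actual probability that the goals will be met. For a continuum of buyers, a concave revenue function and Brownian cost shocks of size $\varepsilon$, we find the limit as $\varepsilon\to0$. In general it is not the usual deterministic model.

The limit is governed by an explicit stress test, in which buyers' confidence is uniformly distributed on $[0,1]$. A project that fails the test defaults with probability tending to one under every policy. A project that passes it strictly can be completed with probability tending to one by a developer who commits to a rule for the sales rate. Its optimal revenue then converges to that of the best plan that passes the test at all times.

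For Poisson arrivals without shocks we prove a one-sided result. Suppose there is one typology, the purchase propensity is concave, and buyers recover nothing on default. Then revenue goals that the deterministic model cannot meet with two thirds of the demand cannot be met at all in a large market.

## 1 Introduction

Dynamic pricing of a limited stock is usually studied through a deterministic model, in which random sales are replaced by their mean. Limit theorems justify this. Gallego and van Ryzin [9] showed that the resulting error in a market of size $n$ is $O(\sqrt n)$. Under regularity and non-degeneracy assumptions it is of order $\log n$ [14, 21].

Real estate adds sales and revenue milestones, on which the financing of construction depends. Besbes and Maglaras [2] solved the deterministic problem with milestones and showed that tracking the most stringent one is nearly optimal in large markets. Razumovskiy, Gerasimova and Karenin [19] added variable total demand, the time value of money, and a factor $\kappa(t)$ by which willingness to pay grows during construction. They attribute this factor partly to the risk of buying an unfinished property.

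In [19] that risk is unrelated to the milestones. Yet a missed milestone is one of the events a buyer has to fear. Doubtful buyers pay less, lower prices endanger the milestones, and this confirms the doubts. A deterministic model appears to escape the loop, because a feasible plan carries no risk. We ask whether this remains true under a small amount of noise, and what replaces the deterministic model if it does not.

Several fields have met related questions. The effect of a firm's distress on its customers is studied by Titman [20] and by Hortaçsu et al. [13]. Alaei, Malekian and Mostagir [1] consider crowdfunding backers who anticipate whether a goal will be reached. That shocks select among self-fulfilling outcomes is due to Frankel and Pauzner [8] and Burdzy, Frankel and Pauzner [3]; He and Xiong [12] use the idea for debt runs. Uniformly distributed beliefs are familiar from global games [18].

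Mathematically, the closest works are those of Carmona et al. [4], on forward–backward equations with an indicator as terminal condition, and of Delarue and Foguen Tchuendom [7], where vanishing noise selects a Burgers shock in a one-dimensional game. Giga [10] treats shocks in non-conservative equations. With ample stock and a single revenue milestone, our threshold reduces to the classical formula for the speed of a shock. Our contribution is the solution of the controlled problem, with scarce stocks and many milestones, over all policies and all equilibria.

Section 2 sets up the model and the stress test. Section 3 finds the completion threshold and Section 4 the optimal revenue. Section 5 treats Poisson arrivals, and Section 6 gives examples.

### 1.1 Main results and contributions

Our main result identifies the projects that survive vanishing Brownian cost shocks (Theorem 1). One takes the model of [19] and replaces its concave revenue function $r$ by an explicit function $\bar r\le r$. Strict feasibility in this model is sufficient for completion by a committed developer, and feasibility is necessary. Both error probabilities are exponentially small. The result allows several typologies, variable demand and both kinds of milestones. It does not decide the boundary case.

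Second, for strictly feasible projects we find the limit of the optimal revenue and construct policies that approach it (Theorem 2). With one typology, revenue milestones only and no time effects on value, the outcome is all or nothing: either the project fails, or the deterministic optimum is attained in the limit (Theorem 3). When value grows during construction, the deterministic optimum can fail even though it exceeds the milestone by 70%, while earlier sales would save the project.

Third, the failure of the deterministic model is not peculiar to Brownian shocks. For one typology, a concave purchase propensity and no recovery on default, it also occurs in the standard Poisson scaling (Theorem 4). There we obtain a bound on the threshold, but not its exact value.

## 2 Basic model

Sales take place on $[0,T]$, with milestones at $0<\tau_1<\dots<\tau_k=T$. As in [19], $\Lambda(t)$ is the total demand rate and $\zeta(t)=\varphi(t)\kappa(t)$ combines the time value of money with the growth of the RE value. Both are positive and piecewise continuous, with finite one-sided limits.

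There are $d$ typologies. The vector $q$ lists the fractions of arriving customers who buy each of them, and ranges over a compact convex set $Q\subset[0,1]^d$ containing $0$. The base prices that produce $q$ are $p(q)$. We assume that the revenue function $r(q)=q\cdot p(q)$ is continuous, concave and nonnegative, with $r(0)=0$. For $d=1$, $p(q)$ is the inverse of the purchase propensity $v(p)$.

A *plan* is a measurable function $q:[0,T]\to Q$. Its revenue and sales are
$$x^q(t)=\int_0^t\Lambda\zeta\, r(q)\,ds,\qquad y^q(t)=\int_0^t\Lambda q\,ds .$$
The deterministic problem is to maximize $x^q(T)$ subject to
$$x(\tau_i)\ge R_i,\qquad y(\tau_i)\ge S_i\quad(1\le i\le k),\qquad y(T)\le S. \tag{1}$$
Vector inequalities are componentwise, and an absent milestone is given a negative value. Unsold stock is worthless but does not cause default.

### 2.1 Buyers' confidence

The project is completed if all the constraints (1) hold. When buyers assign probability $u$ to completion, their valuations are multiplied by $\theta(u)$. We assume that $\theta:[0,1]\to[0,1]$ is nondecreasing and Lipschitz, with $\theta(1)=1$. For example, risk-neutral buyers who recover a fraction $\theta_0$ of the value on default have $\theta(u)=\theta_0+(1-\theta_0)u$.

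The prices that produce $q$ are now $\kappa(t)\theta(u)p(q)$. Cost overruns and savings are charged to revenue and are modelled by $\varepsilon W$, where $W$ is a Brownian motion. Net revenue and sales are
$$X_t=\int_0^t\Lambda\zeta\,\theta(u_s)\,r(q_s)\,ds+\varepsilon W_t,\qquad Y_t=\int_0^t\Lambda q_s\,ds. \tag{2}$$
Let $\mathcal C$ be the event that $(X,Y)$ satisfies (1).

An *outcome* consists of a filtered probability space satisfying the usual conditions, an $(\mathcal F_t)$-Brownian motion $W$, a progressively measurable $Q$-valued process $q$, and a right-continuous process $u$, such that (2) holds and
$$u_t=\mathbb P(\mathcal C\mid\mathcal F_t).$$
Its value is $J=\mathbb E[X_T\mathbf 1_{\mathcal C}]$. The filtration may be larger than that of $W$. Our negative results concern all outcomes, so they hold whatever the developer observes and whether or not it can commit.

A *policy* is a measurable rule that gives $q_t$ as a function of $t$ and the past of $(X,Y)$. The developer commits to it and adjusts prices to hold sales at this rate. An *equilibrium* of a policy is an outcome in which $q$ follows the rule.

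For $\varepsilon=0$, every feasible plan is an outcome with $u\equiv1$.

### 2.2 The stress test

Imagine a population whose confidence $w$ is uniform on $[0,1]$, and a developer who may charge each level of confidence its own prices. The resulting *effective revenue function* is
$$\bar r(q)=\max\Big\{\int_0^1\theta(w)\,r(f(w))\,dw:\ f:[0,1]\to Q,\ \int_0^1f(w)\,dw=q\Big\}. \tag{3}$$
This is itself a problem of the type considered in [19], with $w$ in the role of time and $\theta$ in the role of $\zeta$.

We repeatedly use two standard facts. The measurable $Q$-valued functions on an interval form a weakly compact convex subset of $L^2$. The integral of a bounded, concave, upper semicontinuous integrand is weakly upper semicontinuous on this set. Whenever we need a measurable choice of a maximizer over $Q$, we take the lexicographically smallest one.

Fix $K$ such that $\Lambda\zeta r\le K$ and $\Lambda|q-q'|\le K$ for all $q,q'\in Q$. Put $L=K\operatorname{Lip}(\theta)$ and $\bar\theta=\int_0^1\theta$. For $a,\lambda\ge0$ and $m\in\mathbb R^d$ define
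$$h(w;a,m)=\max_{q\in Q}\,[a\theta(w)r(q)-m\cdot q],\qquad \bar h(a,m)=\int_0^1h(w;a,m)\,dw,$$
$$F(w;\lambda,a,m)=\lambda\,[h(w;a,m)-\bar h(a,m)].$$

**Lemma 1.**

1. *The function $\bar r$ is concave and upper semicontinuous, $\bar\theta r\le\bar r\le r$, and $\max\bar r=\bar\theta\max r$. If $\theta(w)<1$ for all $w<1$, then $\bar r(q)<r(q)$ whenever $r(q)>0$.*
2. *$\max_{q\in Q}[a\bar r(q)-m\cdot q]=\bar h(a,m)$.*
3. *As a function of $w$, $F$ is nondecreasing with integral zero. If $\lambda=\Lambda(t)$ and $a\le\zeta(t)$, it is bounded by $K$ and $L$-Lipschitz in $w$. It is Lipschitz in $(\lambda,a)$ on bounded sets, uniformly in $w$ and $m$.*

*Proof.* The two facts above give attainment in (3) and upper semicontinuity. Concavity follows by mixing maximizers. A constant $f$ gives $\bar r\ge\bar\theta r$, and Jensen's inequality gives $\int\theta r(f)\le\int r(f)\le r(q)$. If $\theta<1$ on $[0,1)$, the first of these two inequalities is strict unless $\int r(f)=0$. Also $\bar r\le\bar\theta\max r$, which completes part 1.

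Maximizing over $q$ removes the constraint on $\int f$, so the maximization becomes pointwise in $w$. This gives part 2.

For part 3, write $F=\lambda\int_0^1[h(w;a,m)-h(w';a,m)]\,dw'$. The function $h$ is nondecreasing in the product $a\theta(w)$, and is Lipschitz in it with constant $\max r$. ∎

Consider a state $(t,x,y)$ and a plan $\bar q$ on $[t,T]$. The corresponding *stressed paths* are
$$\bar x(s)=x+\int_t^s\Lambda\zeta\,\bar r(\bar q),\qquad \bar y(s)=y+\int_t^s\Lambda\bar q .$$
Their *slacks* are the coordinates of $\bar x(\tau_i)-R_i$ and $\bar y(\tau_i)-S_i$ for $\tau_i\ge t$, and of $S-\bar y(T)$.

The *margin* $G(t,x,y)$ is the maximum over $\bar q$ of the smallest slack. It is continuous and concave in $(x,y)$ and nondecreasing in $x$. The state *passes the stress test* if $G(t,x,y)\ge0$. We write $G_0=G(0,0,0)$.

## 3 The completion threshold

**Theorem 1.**

1. *If $G_0<0$, there is $c>0$ such that, for all small $\varepsilon$, every outcome has $\mathbb P(\mathcal C)\le e^{-c/\varepsilon^2}$.*
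2. *If $G_0>0$, there is $c>0$ such that, for all small $\varepsilon$, some policy has an equilibrium and all its equilibria have $\mathbb P(\mathcal C)\ge1-e^{-c/\varepsilon^2}$.*

Suppose, for example, that the stock is ample and there are no sales milestones. By Lemma 1 the attainable revenue milestones are then $\bar\theta$ times those of the deterministic model. With no recovery on default the factor is $1/2$, however small the shocks are.

The reason is that confidence passes from $0$ to $1$ across a thin layer of states, and the layer moves at a speed averaged over all levels of confidence. We first prove a one-dimensional comparison lemma that expresses this. Both parts of the theorem will follow from it.

### 3.1 A comparison lemma

Fix $\eta>0$ and a grid $0=t_0<\dots<t_N=T$. Put
$$z_j=\eta\,\frac{N-j}{N},\qquad \delta_j=(N-j)\,e^{-\eta^2/(N\varepsilon^2)},$$
and let $\varepsilon$ be so small that $\delta_0(K+\eta)\le\eta/2$.

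For $1\le j\le N$, take a constant $a_j\in(0,1]$ and a continuous nondecreasing function $H_j$ on $[0,1]$ with $|H_j|\le K+\eta$ and $\int_0^1H_j=\eta$. Define $U_j$ on $[0,\infty)$ by
$$\tfrac12\varepsilon^2a_j^2\,U_j'(z)=\int_{U_j(z)}^{1-\delta_j}H_j(w)\,dw,\qquad U_j(0)=0. \tag{4}$$
The integral is concave in its lower limit. It vanishes when that limit is $1-\delta_j$, and is at least $\eta/2$ when the limit is $0$. It is therefore at least $\frac\eta2(1-\delta_j-U_j)$. Hence $U_j$ is increasing and $C^2$, has a bounded derivative, and satisfies
$$0<1-\delta_j-U_j(z)\le e^{-\eta z/\varepsilon^2},\qquad \tfrac12\varepsilon^2a_j^2U_j''+H_j(U_j)U_j'=0. \tag{5}$$

Let $\sigma\le T$ be a stopping time, and put $\sigma_j=t_j\vee\sigma$ and $I_j=[\sigma_{j-1},\sigma_j)$. We allow $H_j$ to depend on an $\mathcal F_{\sigma_{j-1}}$-measurable parameter. For a process $Z$ on $[\sigma,T]$ set
$$w_t=U_j\big((Z_t-z_j)^+\big),\qquad t\in I_j. \tag{6}$$

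**Lemma 2.** *Let $u$ be a right-continuous martingale with values in $[0,1]$. Let $Z$ be continuous, with $dZ_t=b_t\,dt+\varepsilon a_j\,dW_t$ on $I_j$ and $b$ bounded. Suppose that on an event $E\in\mathcal F_\sigma$:*

- *$Z_\sigma>\eta$;*
- *$b_t\ge H_j(w_t)-L(w_t-u_t)^+$ for almost every $t\in I_j$ and every $j$;*
- *$u_T=1$ whenever $Z>0$ throughout $[\sigma,T]$.*

*Then $u_\sigma\ge1-\delta_0$ almost surely on $E$.*

*Proof.* Let $E_j=E\cap\{Z>0\text{ on }[\sigma,\sigma_j],\ Z_{\sigma_j}>z_j\}$, so that $E_0=E$. We show by backward induction that $u_{\sigma_j}\ge1-\delta_j$ on $E_j$. For $j=N$ this is the third assumption.

Suppose the claim holds for $j$. Let $\sigma'$ be the first time after $\sigma_{j-1}$ at which $Z\le z_j$, or $\sigma_j$ if that comes first. Put $s(t)=(t\vee\sigma_{j-1})\wedge\sigma'$ and
$$\Gamma_t=\mathbf 1_{E_{j-1}}\big[U_j(Z_{s(t)}-z_j)-u_{s(t)}\big].$$
On $E_{j-1}$, either $Z_{\sigma'}=z_j$ and the first term is zero at time $\sigma'$, or $\sigma'=\sigma_j$ and $E_j$ occurs. In both cases $\Gamma_T\le0$.

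By Itô's formula and (5), the drift of $U_j(Z_t-z_j)$ between $\sigma_{j-1}$ and $\sigma'$ equals $U_j'\cdot(b_t-H_j(w_t))$. On $E_{j-1}$ this is at least $-C\,\Gamma_t^+$, for a deterministic constant $C$ that may depend on $\varepsilon$. Optional sampling gives
$$\Gamma_t\le C\,\mathbb E\Big[\int_t^T\Gamma_s^+\,ds\ \Big|\ \mathcal F_{s(t)}\Big].$$
Thus $\mathbb E\Gamma_t^+\le C\int_t^T\mathbb E\Gamma_s^+\,ds$, and Gronwall's inequality yields $\Gamma_0\le0$. Since $z_{j-1}-z_j=\eta/N$, on $E_{j-1}$ we obtain
$$u_{\sigma_{j-1}}\ge U_j(\eta/N)\ge1-\delta_j-e^{-\eta^2/(N\varepsilon^2)}=1-\delta_{j-1}.\qquad∎$$

Let $\Lambda_j,\zeta_j$ be the values of $\Lambda,\zeta$ at the midpoint of the $j$th cell. Call a grid *$\eta$-fine* if it contains the milestones and the discontinuities of $\Lambda$ and $\zeta$, and if inside each cell
$$|F(w;\Lambda(t),A\zeta(t),m)-F(w;\Lambda_j,A\zeta_j,m)|\le\eta \tag{7}$$
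for all $w,A\in[0,1]$ and all $m$. By Lemma 1 there are $\eta$-fine grids of arbitrarily small mesh.

### 3.2 States that fail the test

**Lemma 3.** *If $G(s,x,y)<0$, there are $\rho,c>0$ such that, for all small $\varepsilon$ and in every outcome, $u_s\le e^{-c/\varepsilon^2}$ almost surely on*
$$E=\{X_s\le x+\rho,\ |Y_s-y|\le\rho\}.$$

*Proof.* By the minimax theorem, some convex combination of the slacks is at most $-2\rho<0$ for every plan on $[s,T]$. Denote its weights by $\alpha_i\ge0$ and $\beta_i,\mu\in\mathbb R^d_+$, where $i$ ranges over the milestones with $\tau_i\ge s$. The slacks are bounded, so after decreasing $\rho$ we may assume $\alpha_k>0$. For $s\le t<T$ put
$$A(t)=\sum_{\tau_i>t}\alpha_i\in(0,1],\qquad m(t)=\mu-\sum_{\tau_i>t}\beta_i .$$
For $s\le t\le T$ define
$$\Phi_t=\sum_i\alpha_i(X_{t\wedge\tau_i}-R_i)+\sum_i\beta_i\cdot(Y_{t\wedge\tau_i}-S_i)+\mu\cdot(S-Y_t)+\int_t^T\Lambda\,\bar h(A\zeta,m).$$

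By Lemma 1(2), $\Phi_s$ is the largest weighted slack attainable from $(s,X_s,Y_s)$. Hence $\Phi_s\le-\rho$ on $E$. On $\mathcal C$ we have $\Phi_T\ge0$. By (2), the noise term of $\Phi$ is $\varepsilon A\,dW$, and its drift is
$$\Lambda\big[A\zeta\theta(u_t)r(q_t)-m\cdot q_t-\bar h(A\zeta,m)\big]\le F(u_t;\Lambda,A\zeta,m).$$

Choose $\eta$ with $(1+2T)\eta<\rho$, and an $\eta$-fine grid. After time $s$, the functions $A$ and $m$ take constant values $a_j$ and $m_j$ on the $j$th cell. Put
$$Z_t=-\Phi_t-2\eta(T-t),\qquad H_j(w)=\eta-F(1-w;\Lambda_j,a_j\zeta_j,m_j).$$
Each $H_j$ is nondecreasing and $L$-Lipschitz, with integral $\eta$. By (7), the drift of $Z$ is at least
$$H_j(1-u_t)\ge H_j(w_t)-L\big(w_t-(1-u_t)\big)^+.$$
Moreover $Z_s>\eta$ on $E$, and $Z_T>0$ implies $u_T=0$. Lemma 2, applied to $1-u$ and $-W$ with $\sigma=s$, gives $u_s\le\delta_0$ on $E$. ∎

### 3.3 Plans that pass the test

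The policy below follows a given plan and keeps a rescue procedure in reserve. The rescue is almost never used, but buyers know that it would work. It tracks a stressed path by making the shadow price of stock proportional to the tracking error. This device is a form of the extremal shift method of Krasovskii and Subbotin [15].

**Lemma 4.** *Let $\hat q$ be a plan with revenue $\hat x$ and sales $\hat y$. Suppose that $G(t,\hat x(t),\hat y(t))\ge\gamma>0$ for all $t$. Then there is $c>0$ and, for each small $\varepsilon$, a policy that never exceeds the stock and has an equilibrium. In every equilibrium, with probability at least $1-e^{-c/\varepsilon^2}$, the policy follows $\hat q$ throughout and the project is completed. Moreover $J\ge\hat x(T)-o(1)$, uniformly over equilibria.*

*Proof.* **The policy.** Put $\eta=\gamma/(5+2T)$ and $M=2(KT+\eta)/\gamma^2$. Take an $\eta$-fine grid whose mesh $\Delta$ satisfies
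$$K\Delta\le\eta,\qquad MK^2\Delta(\Delta+T)\le2\eta. \tag{8}$$
For each grid point $t_i<T$, fix a plan on $[t_i,T]$ whose stressed paths from $(\hat x(t_i),\hat y(t_i))$ have all slacks at least $\gamma$.

Follow $\hat q$ until
$$\sigma=\inf\{t:X_t\le\hat x(t)-\eta\}\wedge T .$$
If $\sigma\in[t_i,t_{i+1})$, let $\bar q$ be the plan fixed for $t_i$, with stressed paths $\bar x,\bar y$. For $t\ge\sigma$ put $D_t=Y_t-\bar y(t)$. On $I_j$ put $m_t=m_j=MD_{\sigma_{j-1}}$. Define
$$Z_t=2\eta(1+t-\sigma)+(X_t-X_\sigma)-(\bar x(t)-\bar x(\sigma))-\int_\sigma^tm_s\cdot dD_s. \tag{9}$$
Take $a_j=1$ and $H_j(w)=\eta+F(w;\Lambda_j,\zeta_j,m_j)$, and compute $w_t$ from (4) and (6). After $\sigma$, the policy chooses
$$q_t\in\arg\max_{q\in Q}\ [\zeta(t)\theta(w_t)r(q)-m_t\cdot q]. \tag{10}$$
All these quantities are functions of the past of $(X,Y)$.

**Sales stay close to $\bar y$.** Comparing $q_t$ with $\bar q_t$ in (10) gives $\Lambda\,m_t\cdot(q_t-\bar q_t)\le K$. Hence $\int_\sigma^tm\cdot dD\le KT$. On the other hand,
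$$\int_\sigma^tm\cdot dD=\frac M2\Big(|D_t|^2-|D_\sigma|^2-\sum_j|D_{\sigma_j\wedge t}-D_{\sigma_{j-1}\wedge t}|^2\Big).$$
Here $|D_\sigma|\le K\Delta$, and the sum is at most $K^2\Delta T$. By (8),
$$\frac M2|D_t|^2-\eta\le\int_\sigma^tm\cdot dD\le KT. \tag{11}$$
So $|D_t|\le\gamma$ on every path, and all sales and stock constraints after $\sigma$ hold.

**Positive $Z$ implies completion.** The plan $\hat q$ meets every constraint with slack $\gamma$. Since $X\ge\hat x-\eta$ and $Y=\hat y$ up to $\sigma$, all constraints up to $\sigma$ hold. In particular $\mathcal C$ occurs if $\sigma=T$.

If $\sigma<T$, then $X_\sigma\ge\hat x(t_i)-\eta\ge\bar x(\sigma)-2\eta$. By (9) and (11), $Z_t>0$ implies
$$X_t>\bar x(t)-(5+2T)\eta=\bar x(t)-\gamma .$$
Thus $\mathcal C$ occurs if $Z$ stays positive.

**Confidence stays close to one.** Consider any equilibrium. On $I_j$ the drift of $Z$ is
$$b_t=2\eta+\Lambda[\zeta\theta(u_t)r(q_t)-m_j\cdot q_t]-\Lambda[\zeta\bar r(\bar q_t)-m_j\cdot\bar q_t].$$
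Replacing $u_t$ by $w_t$ increases the first bracketed term by at most $L(w_t-u_t)^+$. Using (10), Lemma 1(2) and (7), we get
$$b_t\ge2\eta+F(w_t;\Lambda,\zeta,m_j)-L(w_t-u_t)^+\ge H_j(w_t)-L(w_t-u_t)^+.$$
Since $Z_\sigma=2\eta$, Lemma 2 gives $u_\sigma\ge1-\delta_0$ on $\{\sigma<T\}$. On $\{\sigma=T\}$ we have $u_\sigma=1$. As $u$ is a martingale, $u_t\ge1-\delta_0$ for all $t\le\sigma$. Therefore
$$X_t\ge\hat x(t)-L\delta_0T+\varepsilon W_t\qquad(t\le\sigma).$$
For small $\varepsilon$ it follows that
$$\mathbb P(\sigma<T)\le\mathbb P\big(\varepsilon\min_{t\le T}W_t\le-\eta/2\big)\le e^{-\eta^2/(8T\varepsilon^2)}.$$
The bound on $J$ follows as well, because $X_T$ is bounded in $L^2$.

**An equilibrium exists.** Let $B$ be a Brownian motion under a measure $\mathbb P^0$, with its augmented filtration. Put $X=\varepsilon B$ and $q=\hat q$ until $\sigma$. Afterwards put $Z_t=2\eta+\varepsilon(B_t-B_\sigma)$, define $m,w,q,Y$ cell by cell as above, and recover $X$ from (9). Then $q$ follows the policy, and $X_t=\varepsilon B_t+\int_0^te_s\,ds$ with $e$ bounded and progressively measurable. This also defines the event $\mathcal C$.

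Extend $\theta$ by constants outside $[0,1]$, and let $\nu_s(u)=(\Lambda\zeta\theta(u)r(q_s)-e_s)/\varepsilon$. Consider the backward equation
$$u_t=\mathbf 1_{\mathcal C}+\int_t^T\nu_s(u_s)\,\xi_s\,ds-\int_t^T\xi_s\,dB_s .$$
Lepeltier and San Martín [16] proved that a scalar backward equation has a square-integrable solution if its terminal value is in $L^2$ and its progressively measurable driver is continuous in $(u,\xi)$ with uniform linear growth. These conditions hold because $\nu$ is bounded.

By Girsanov's theorem, $W_t=B_t-\int_0^t\nu_s(u_s)\,ds$ is a Brownian motion under an equivalent measure $\mathbb P$, whose density is in $L^2(\mathbb P^0)$. We have $du=\xi\,dW$, and the Cauchy–Schwarz inequality gives $\mathbb E(\int_0^T\xi^2)^{1/2}<\infty$. So $u$ is a $\mathbb P$-martingale and $u_t=\mathbb P(\mathcal C\mid\mathcal F_t)$. Finally, (2) holds by the definition of $\nu$. ∎

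*Proof of Theorem 1.* Part 1 is Lemma 3 at the state $(0,0,0)$. For part 2, let $q^0$ attain $G_0$. Since $r\ge\bar r$, using the remainder of $q^0$ in the test shows that
$$G(t,x^{q^0}(t),y^{q^0}(t))\ge G_0\quad\text{for all }t. \tag{12}$$
Apply Lemma 4 to $q^0$. ∎

## 4 The optimal revenue

Call a plan $q$ *safe* if
$$G(t,x^q(t),y^q(t))\ge0\quad\text{for all }t\in[0,T].$$
A safe plan earns revenue at full confidence, but always remains able to finish under stress. Safe plans satisfy (1) and form a convex, weakly compact set. By (12), this set is nonempty when $G_0\ge0$. Let $V^*$ be the maximum of $x^q(T)$ over it.

**Theorem 2.** *Let $G_0>0$ and $\gamma>0$. For all small $\varepsilon$, every outcome has $J\le V^*+\gamma$. Moreover, some policy has an equilibrium, and all its equilibria have $J\ge V^*-\gamma$.*

*Proof.* Let $q$ be a safe plan attaining $V^*$, and let $\hat q=(1-\lambda)q+\lambda q^0$ with $0<\lambda<1$. By concavity of $r$ and $G$ and by (12), the margin along $\hat q$ is at least $\lambda G_0$. Its revenue is at least $(1-\lambda)V^*$. Lemma 4 with $\lambda$ small gives the second claim.

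For the first claim, let $\mathcal B$ be the weakly compact set of plans with $x^q(T)\ge V^*+\gamma/2$. Each $q\in\mathcal B$ fails the test at some time $s$. Take $\rho$ from Lemma 3 for the state $(s,x^q(s),y^q(s))$. The set
$$O_q=\{q':\ x^{q'}(s)<x^q(s)+\rho/2,\ \ |y^{q'}(s)-y^q(s)|<\rho\}$$
is a weakly open neighbourhood of $q$ among plans. Finitely many such sets cover $\mathcal B$.

Consider any outcome, and let $q'$ be its realized sales path. By (2), $X_s\le x^{q'}(s)+\varepsilon W_s$. So if $q'\in O_q$, then either $\varepsilon W_s>\rho/2$ or the event $E$ of Lemma 3 occurs. Since $\mathbb P(\mathcal C\cap E)=\mathbb E[u_s\mathbf 1_E]\le e^{-c/\varepsilon^2}$, we get $\mathbb P(\mathcal C,\ q'\in\mathcal B)\to0$ uniformly over outcomes. It remains to note that
$$J\le V^*+\gamma/2+KT\,\mathbb P(\mathcal C,\ q'\in\mathcal B)+\varepsilon\sqrt T.\qquad∎$$

### 4.1 The case of constant $\zeta$

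When there are no time effects on value, a single test at time zero can be enough.

**Theorem 3.** *Suppose that $d=1$, $\zeta\equiv1$, there are no sales milestones, and $G_0\ge0$. Then some optimal plan of the deterministic problem is safe, so $V^*$ equals the deterministic optimum.*

For strictly concave $r$ the optimal plan is unique. Under the assumptions of [2, 19] it is the plan that tracks the most stringent constraint.

*Proof.* After a change of time we may assume $\Lambda\equiv1$. The function $\bar r$ is continuous, being concave and upper semicontinuous on an interval. Let $g$ be the least nondecreasing concave function with $g(0)=0$ and $g(\tau_i)\ge R_i$ for all $i$.

Suppose a bounded revenue rate $f\ge0$ meets all the milestones. The running integral of its decreasing rearrangement is concave and nondecreasing and also meets them, so it dominates $g$. Hence $\sup g'\le\sup f$, and the weak majorization inequality [11, 17] gives
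$$\int_0^T\chi(g')\le\int_0^T\chi(f) \tag{13}$$
for every continuous nondecreasing convex function $\chi$.

Two such functions are
$$\psi(z)=\min\{q:r(q)\ge z\},\qquad\bar\psi(z)=\min\{q:\bar r(q)\ge z\},$$
defined on $[0,\max r]$ and $[0,\max\bar r]$ respectively. They satisfy $\psi\le\bar\psi$. Apply (13) with $\chi=\bar\psi$ to the stressed revenue rate of a plan attaining $G_0$. We find that the nonincreasing plan $\bar q=\bar\psi(g')$ has stressed revenue $g$ and sells at most $S$.

Put $q^*=\psi(\max(g',z))$, where $z\in[0,\max r]$ is the largest number for which this plan sells at most $S$. The value $z=0$ is admissible because $\psi\le\bar\psi$.

The plan $q^*$ is optimal. Indeed, suppose a feasible plan earns more, and raise the last milestone to its revenue. The new majorant has slope $\max(g',z')$ with $z'>z$. Then (13) with $\chi=\psi$ shows that $z'$ is admissible, a contradiction.

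To see that $q^*$ is safe, use $\bar q$ in the test at time $t$. The revenue milestones hold because $x^{q^*}\ge g$. The total amount sold is
$$\Sigma(t)=\int_0^tq^*+\int_t^T\bar q .$$
On the initial interval where $g'>z$ we have $q^*\le\bar q$, so $\Sigma$ is nonincreasing there. Afterwards $q^*$ is constant and $\bar q$ is nonincreasing, so $\Sigma$ is convex. Hence $\Sigma(t)\le\max(\Sigma(0),\Sigma(T))\le S$. ∎

### 4.2 The case of linear $v(p)$

Let $d=1$, let $v(p)=a-bp$ be truncated to $[0,1]$ with $0<a<2$ and $b>0$, and let $\theta(u)=u$. Then $r(q)=q(a-q)/b$. Pointwise maximization in (3) gives $f(w)=\frac a2(1-s/w)^+$, where $s$ is a rescaled multiplier. Integration gives the increasing part of $\bar r$ in closed form:
$$q=\frac a2\,(1-s+s\ln s),\qquad \bar r(q)=\frac{a^2}{8b}\,(1-s^2+2s^2\ln s),\qquad 0\le s\le1, \tag{14}$$
with $0\ln0=0$.

## 5 Poisson arrivals

We now remove the cost shocks and return to the standard stochastic model. Let $d=1$ and $\theta(u)=u$, and assume there are no sales milestones. Let $v$ be continuous and nonincreasing, concave on a bounded interval $[0,\bar p]$, and zero on $[\bar p,\infty)$. This includes the linear case.

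Customers arrive according to a Poisson process of rate $n\Lambda(t)$, and the stock is $\lfloor nS\rfloor$ units. A policy posts a discounted price $P_t\ge0$ as a measurable function of time and the history of sales. A sale adds $P_t/n$ to $X$ and $1/n$ to $Y$.

A customer uses the probability $u_t^+$ of completion given that she herself buys. While stock remains, sales therefore have intensity
$$\lambda_t=n\Lambda(t)\,v\Big(\frac{P_t}{\zeta(t)u_t^+}\Big),$$
with $\lambda_t=0$ if $u_t^+=0$. Induction on the number of remaining units determines the completion probability uniquely after every history.

**Theorem 4.** *In this model, suppose that the deterministic problem is infeasible when $\Lambda$ is replaced by $\frac23\Lambda$. Then for all large $n$ the completion probability is zero under every policy.*

By contrast, if buyers ignore the risk, the law of large numbers shows that any milestones strictly feasible with demand $\Lambda$ can be met with probability tending to one.

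We need one elementary inequality. Put $c=1.005$ and $\Psi(z)=c\tanh(z^+/c)$.

**Lemma 5.** *For $s>0$ and $z\neq0$,*
$$4\Big(1-\frac{s}{\Psi(z+s)}\Big)^+\big(\Psi(z+s)-\Psi(z)\big)\le\tfrac23\Psi'(z),$$
*where the left side is read as zero if $\Psi(z+s)=0$.*

*Proof.* For $z<0$ we have $\Psi(z+s)\le s$, so the left side vanishes. For $z>0$ put $s'=s/c$, $\alpha=\tanh(z/c)$ and $\beta=\tanh s'$. By the addition formula, the left side equals
$$4c\,\Psi'(z)\,\beta\Big[\frac1{1+\alpha\beta}-\frac{s'}{\alpha+\beta}\Big]^+.$$
The bracket is nondecreasing in $\alpha$, since $s'\ge\beta$ and $\alpha+\beta\le1+\alpha\beta$. Setting $\alpha=1$ gives the upper bound $2c\,\Psi'(z)(1-s')^+(1-e^{-2s'})$.

The maximum of $1-e^{-2s'}-0.9s'$ is $0.55+0.45\ln0.45<0.192$. Hence
$$(1-s')^+(1-e^{-2s'})\le\frac{1.092^2}{3.6}<0.3313 ,$$
and $2\cdot1.005\cdot0.3313<\frac23$. ∎

*Proof of Theorem 4.* As in Lemma 3, there are weights $\alpha_i,\mu\ge0$ such that $\Phi_0<0$, where
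$$\Phi_t=\sum_i\alpha_i(X_{t\wedge\tau_i}-R_i)+\mu(S-Y_t)+\frac23\int_t^T\Lambda\,h(1;A\tilde\zeta,\mu).$$
Here $A(t)=\sum_{\tau_i>t}\alpha_i$, and $\tilde\zeta\ge\zeta$ is a step function sufficiently close to $\zeta$. On $\mathcal C$ we have $\Phi_T\ge0$. Choose a grid of $N$ cells on each of which $A$ and $\tilde\zeta$ are constant.

*A bound on the sales intensity.* On the $j$th cell write $a=A\tilde\zeta$ and
$$h_j=h(1;a,\mu)=\max_p\,v(p)(ap-\mu).$$
If $h_j>0$, a maximizer $p_j$ lies in $(0,\bar p)$, and we put $\ell_j=2(ap_j-\mu)$. The concave function $v$ touches the hyperbola $h_j/(ap-\mu)$ from below at $p_j$. It therefore lies below the tangent to the hyperbola at that point, so
$$v(p)\le\frac{4h_j}{\ell_j}\Big(1-\frac{ap-\mu}{\ell_j}\Big)^+\qquad(p\ge0).$$
A sale changes $n\Phi/\ell_j$ by $s=(AP_t-\mu)/\ell_j$. For $p=P_t/(\tilde\zeta u_t^+)$ we have $ap-\mu\ge\ell_js/u_t^+$, because $\mu\ge0$ and $u_t^+\le1$. Thus
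$$\lambda_t\le n\Lambda\,\frac{4h_j}{\ell_j}\Big(1-\frac s{u_t^+}\Big)^+. \tag{15}$$
If $h_j=0$, put $\ell_j=1$. In that case $a\bar p\le\mu$, so every possible sale has $s\le0$.

*A bound on confidence.* Choose $C$ such that $\Psi(C/\ell_j)\ge1$ for all $j$. On the $j$th cell put
$$w_t=\Psi\Big(\frac{n\Phi_t+(N-j+1)C}{\ell_j}\Big).$$
We claim that $u_t\le w_t$ after every history. We use induction on the number of remaining units and, for a fixed history, backward induction on $j$.

At the right end of cell $j$ there are two possibilities. If $n\Phi+(N-j)C\ge0$, then $w\ge1$. Otherwise $u=0$, by the claim for cell $j+1$, or because $\Phi_T<0$ when $j=N$. So $u\le w$ at the right end.

Inside the cell, as long as no further sale occurs, $u$ is absolutely continuous and $-u'=\lambda(u^+-u)$. Let $w^+$ be the value of $w$ after a sale. If stock remains, then $u^+\le w^+$ by induction. For $s>0$, inequality (15) and Lemma 5 give, almost everywhere,
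$$\lambda(w^+-w)\le\frac23\,n\Lambda\,\frac{h_j}{\ell_j}\,\Psi'=-w'.$$
If $s\le0$ or no stock remains, the same inequality holds because its left side is nonpositive. Therefore $-(u-w)'\le-\lambda(u-w)$. Integrating backwards from the right end proves the claim.

For large $n$ we have $n\Phi_0+NC<0$, and so $u_0\le w_0=0$. ∎

## 6 Numerical illustrations

In both examples $v(p)=1-p$, $\theta(u)=u$ and $\Lambda\equiv1$. There is a single revenue milestone $R$ at time $T$. The thresholds are computed from (14).

In the first example $T=1$ and $\zeta\equiv1$. The table shows the critical value of $R$, rounded to three decimals.

| Stock $S$ | Deterministic model | Vanishing shocks (Theorem 1) | Poisson arrivals (upper bound, Theorem 4) |
|---|---|---|---|
| $1/2$ | 0.250 | 0.125 | 0.167 |
| $1/4$ | 0.188 | 0.106 | 0.156 |
| $1/10$ | 0.090 | 0.061 | 0.085 |

By Theorems 2 and 3, a milestone below the threshold for vanishing shocks costs nothing in the limit. Above it, the project fails with probability tending to one.

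The second example shows that Theorem 3 does not extend to growing RE value. Let $T=2$, $S=1/4$ and $R=0.11$, with $\zeta=1/2$ on $[0,1)$ and $\zeta=1$ on $[1,2]$. The deterministic optimum sells nothing in the first period and everything in the second. It earns $3/16$, which exceeds the milestone by 70%.

Taking $s=0.18$ in (14) gives $q>1/4$ and $\bar r(q)<0.108$. Hence $G(1,0,0)<0$. By Lemma 3, every policy that waits during the first period fails with probability tending to one.

Now take $s=0.54$ in the first period and $s=0.28$ in the second. This plan sells less than $0.246$ and has stressed revenue above $0.112$. So $G_0>0$, and the project can be completed with probability tending to one. The developer must sell early at a discount in order to keep buyers confident, although no milestone binds in the deterministic model.

## 7 Further directions

Theorems 1 and 2 settle the small-shock limit away from the boundary $G_0=0$. Several questions remain open.

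- *The exact Poisson threshold.* Theorem 4 gives only an upper bound. The uniform average in (3) arises because the size of the shocks does not depend on sales, so we do not expect the same formula for Poisson noise.
- *Commitment.* Our upper bounds need no commitment, but the policy of Lemma 4 does. We have not shown that a developer who re-optimizes at every moment attains $V^*$.
- *Random total demand.* Here $\Lambda(t)$ is known. With large macroeconomic uncertainty, the stress test would itself become a stochastic control problem.
- *Patient buyers.* Our customers buy on arrival or leave. Allowing them to wait for the risk to resolve would add a second feedback from confidence to sales.
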